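# On the Distance Between $l_1$ Covariance Filtering and $l_1$ Mean Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar time series, the $l_1$ regularized maximum likelihood estimate of a piecewise constant variance equals the output of an $l_1$ mean filter applied to the squared data. This paper determines how much of this equivalence remains for vector data. Suppose that the likelihood filter, with penalty $\lambda$, finds $k$ change points in $N$ samples. The main result is that its worst-case $l_1$ distance from the mean filter of the outer products is $2k\lambda[\ln\ln(N/k)+O(1)]$ in every dimension $n\ge2$. The worst-case difference at a sample $d$ steps from the nearest change point is of exact order $\lambda d^{-2/3}$. All constants are independent of the dimension and of the conditioning. The approximation works in one direction only: the mean filter can find a single change point while the likelihood filter finds $N-1$, and their distance can then be of order $N\lambda$.

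## I. Introduction

Dividing a multi-channel record into intervals of constant covariance is a common first step in the analysis of non-stationary data. There are two natural convex methods. One penalizes the Gaussian likelihood by the total variation of the inverse covariance, [1], [2]. The other applies an $l_1$ mean filter, also called the group fused lasso, [3], to the outer products of the data. Wahlberg, Rojas and Annergren, [1], proved that the two methods coincide for scalar data. They also observed that their sign argument breaks down for matrices, and the later study [4] leaves the matrix case aside.

The closest earlier results concern exact equivalence. It holds for one-parameter exponential families, [5], and [6] explains it through reflection groups. The underlying property is that the taut string, [7], [8], minimizes many convex criteria at once. This property is lost for isotropic total variation, [9]. Element-wise bounds between the group fused lasso and the true signal are given in [10], under a noise assumption. We know of no earlier quantitative comparison of the two covariance filters. Here we give upper bounds that hold for all data, together with examples that attain them.

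Section II defines the filters. Upper bounds are derived in Section III and matching lower bounds in Section IV. The example in Section V shows that the roles of the filters cannot be exchanged. Section VI treats unknown means and unequal penalties, and Section VII concludes.

## II. Problem Statement

Let $y_1,\dots,y_N\in\mathbb R^n$, $X_t=y_ty_t^T$ and $\lambda>0$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, and $\operatorname{sgn}A=A/|A|$ for $A\neq0$.

**Assumption:** The matrix $\sum_tX_t$ is positive definite.

The *likelihood filter* of [1] returns $\Sigma_t=-\frac12H_t^{-1}$, where the $H_t$ solve

$$
\underset{H_1,\dots,H_N\prec0}{\text{minimize}}\ \sum_{t=1}^N\Big[-\tfrac12\ln\det(-H_t)-\langle H_t,X_t\rangle\Big]+\lambda\sum_{t=1}^{N-1}|H_{t+1}-H_t|.\tag{1}
$$

The *mean filter* returns the solution of

$$
\underset{S_1,\dots,S_N}{\text{minimize}}\ \frac12\sum_{t=1}^N|X_t-S_t|^2+\lambda\sum_{t=1}^{N-1}|S_{t+1}-S_t|.\tag{2}
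$$

The matrix fitting criterion in [1] is printed without the square. We keep the square, so that [1, Theorem 1] says that $S=\Sigma$ when $n=1$.

Both problems are strictly convex and have a solution. For (1), existence holds because the non-logarithmic terms are positively homogeneous and, on the cone $H_t\preceq0$, have a positive sum except at the origin.

Introduce the residual sums $Z_t=\sum_{j\le t}(\Sigma_j-X_j)$ and $\tilde Z_t=\sum_{j\le t}(S_j-X_j)$. Summing the sub-gradient conditions, as in [1], gives the necessary and sufficient conditions

$$
Z_N=0,\quad|Z_t|\le\lambda,\quad Z_t=\lambda\operatorname{sgn}(H_{t+1}-H_t)\ \text{ if }H_{t+1}\ne H_t,\tag{3}
$$

$$
\tilde Z_N=0,\quad|\tilde Z_t|\le\lambda,\quad\tilde Z_t=\lambda\operatorname{sgn}(S_{t+1}-S_t)\ \text{ if }S_{t+1}\ne S_t.\tag{4}
$$

The *tube* is the set of sequences whose residual sums have norm at most $\lambda$ and vanish at $t=N$. Both outputs lie in the tube, which gives the trivial bound $|S_t-\Sigma_t|\le4\lambda$.

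Let $A_t\succ0$ be any other sequence in the tube, with residual sums $Z'_t$. Strict concavity, summation by parts and (3) give

$$
\sum_t\ln\frac{\det A_t}{\det\Sigma_t}<-2\sum_t\langle H_t,A_t-\Sigma_t\rangle=2\sum_{t<N}\langle H_{t+1}-H_t,Z'_t-Z_t\rangle\le0.\tag{5}
$$

Hence $\Sigma$ is the unique positive definite sequence in the tube with the largest product of determinants.

A *change point* of $\Sigma$ is a time $\tau$ with $\Sigma_{\tau+1}\ne\Sigma_\tau$. The distance from sample $t$ to the nearest one is $d_t=\min_\tau\max(t-\tau,\tau+1-t)$. We want to know how large $S-\Sigma$ can be when $\Sigma$ has $k$ change points. Multiplying $X$ and $\lambda$ by a common factor multiplies both outputs by that factor, so the proofs take $\lambda=1$.

## III. Upper Bounds

Put

$$
w_t=\tilde Z_t-Z_t,\qquad v_t=w_t-w_{t-1}=S_t-\Sigma_t .
$$

Then $w_0=w_N=0$ and $|w_t|\le2$. The $l_1$ distance between the filters is the length of the polygon $w$.

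Suppose that $0<t<N$ is not a change point of $\Sigma$, so that $v_{t+1}-v_t=S_{t+1}-S_t$. If this difference is nonzero, its sign is $\tilde Z_t$. Expanding $|\tilde Z_t-w_t|^2=|Z_t|^2\le1$ gives

$$
\langle v_{t+1}-v_t,w_t\rangle\ge|v_{t+1}-v_t|\,x_t,\qquad x_t:=\tfrac12|w_t|^2.\tag{6}
$$

This also holds when the difference is zero, and it is invariant under time reversal.

Consider one constant segment of $\Sigma$, and renumber the vertices as $w_0,\dots,w_m$. Let $r_t=|w_t|$, $s_t=|v_t|$ and $E_t=-\langle v_t,w_t\rangle$. Then

$$
E_t-E_{t+1}-s_{t+1}^2\ge|v_{t+1}-v_t|\,x_t,\qquad0<t<m,\tag{7}
$$

$$
x_{t-1}-x_t=E_t+\tfrac12s_t^2,\qquad0<t\le m.\tag{8}
$$

The nonnegative sequence $r_t$ is convex, because $r_t(r_{t+1}+r_{t-1})\ge\langle w_{t+1}+w_{t-1},w_t\rangle\ge2r_t^2$. This convexity, and the weighted sum of squares in the next proof, are familiar from second order equations with monotone operators, [11]. The sharp rates also need the right-hand side of (6), which comes from the curvature of the Frobenius ball.

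Call step $t$ *inward* if $E_t>0$. By (7), the inward steps form an initial run $1,\dots,p$, possibly empty.

**Lemma 1.** *The inward steps have total length at most $\ln\Lambda+9$, where $\Lambda=2+\ln(1+2p)$.*

**Proof:** By (8), $x_t$ decreases along these steps and $s_t\le2$. Put $e_t=E_t/s_t>0$. Call an inward step *flat* if $e_t<\min(1,x_t)$, and *steep* otherwise.

Let step $t<p$ be flat. The right-hand side of (7) is then at least $(s_t-s_{t+1})e_t$, which gives $e_{t+1}+s_{t+1}\le e_t$. Now (8) yields $x_{t+1}\ge x_t-s_{t+1}>e_{t+1}$, so step $t+1$ is also flat. By telescoping, the flat steps after the first have total length at most $1$. All flat steps together therefore contribute at most $3$.

For a steep step, let $x(\sigma)=x_t+\sigma e_t+\sigma^2/2$. This runs from $x_t>0$ to $x_{t-1}$ as $\sigma$ runs from $0$ to $s_t$. We have $x'(\sigma)=e_t+\sigma\ge\min(1,x(\sigma))$, since $e_t+\sigma<1$ implies $x_t\le e_t$ and hence $x(\sigma)\le e_t+\sigma$. With $\Phi(x)=x+\ln x$, integration gives

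$$
s_t\le\Phi(x_{t-1})-\Phi(x_t).\tag{9}
$$

The steep steps with $x_t>1/\Lambda$ thus contribute at most $\Phi(2)-\Phi(1/\Lambda)\le\ln\Lambda+3$.

Finally, let $q\in\{0,\dots,p\}$ be the first index with $x_q\le1/\Lambda$, if there is one. Step $q$, if $q\geq1$, contributes at most $2$. By (7), $E_t\ge\sum_{j=t+1}^ps_j^2$ for $t\le p$. Summing (8) over $q<t\le p$ gives

$$
\sum_{j=q+1}^p\big(j-q-\tfrac12\big)s_j^2\le x_q\le1/\Lambda .
$$

Since $\sum_{i=1}^p(i-\frac12)^{-1}\le\Lambda$, the Cauchy–Schwarz inequality bounds the total length of the steps after $q$ by $1$. **Q.E.D.**

**Lemma 2.** *With $d=\min(t,m+1-t)$, we have $s_t\le20d^{-2/3}$.*

**Proof:** Convexity and $0\le r_j\le2$ imply that $|r_j-r_{j-1}|\le4/d$ whenever $|j-t|\le d/2$. Put $r=r_t$. If $r<8/d$, then $s_t\le r_t+r_{t-1}\le20/d$.

Otherwise $d\ge4$, and $h=\lfloor rd/8\rfloor$ lies in $[1,d/4]$. For $t-1\le j\le t+h$ we have $r/2\le r_j\le3r/2$. Summing (7) over these $j$ gives

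$$
\begin{aligned}
\sum_{j=t}^{t+h}s_j^2+\frac{r^2}8\sum_{j=t-1}^{t+h}|v_{j+1}-v_j|
&\le\langle w_{t-2}-w_{t-1},w_{t-1}\rangle+\langle w_{t+h+1}-w_{t+h},w_{t+h}\rangle\\
&\le r_{t-1}(r_{t-2}-r_{t-1})+r_{t+h}(r_{t+h+1}-r_{t+h})\le\frac{12r}d .
\end{aligned}
$$

The first sum shows that $s_t^2\le12r/d$. Since $h+1>rd/8$, it also shows that $s_j\le10/d$ for some $j\in[t,t+h]$. The second sum then gives
$$s_t\le \frac{10}{d}+\frac{96}{rd}\le\frac{116}{rd}.$$
Multiplying the two bounds gives $s_t^3\le1392/d^2$. **Q.E.D.**

The lemmas lead to an approximate form of the scalar equivalence.

**Theorem 1.** *For all $n$ and all data, if $\Sigma$ has $k\ge1$ change points, then*

$$
\sum_{t=1}^N|S_t-\Sigma_t|\le2k\lambda\Big[\ln\Big(3+\ln\frac Nk\Big)+17\Big],\tag{10}
$$

$$
|S_t-\Sigma_t|\le20\lambda\,d_t^{-2/3},\qquad t=1,\dots,N.\tag{11}
$$

*If $\Sigma$ has no change point, then $S=\Sigma$.*

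**Proof:** Call a step *outward* if it is inward after time reversal, that is, if $E_t+s_t^2<0$. The outward steps form a final run of their segment. The steps between the two runs satisfy $E_t\le0\le E_t+s_t^2$. If steps $t-1,t,t+1$ are all of this kind, then (7) gives $E_t+s_t^2\le0\le E_t$, so $s_t=0$. These steps therefore contribute at most $8$ per segment, and at most $16k$ in total.

Since $w_0=w_N=0$, the first segment has no inward step and the last has no outward step. This leaves $2k$ runs, which contain at most $N$ steps altogether. The bound in Lemma 1 is increasing and concave in $p$, so the runs contribute at most $2k[\ln(2+\ln(1+N/k))+9]$. This proves (10).

On interior segments, (11) is Lemma 2. On the first segment, apply Lemma 2 to the extension $w_{-t}=-w_t$, which satisfies (6) also at $t=0$. The last segment is treated in the same way.

If there is no change point, then $r_t$ is convex and vanishes at both ends, so $w=0$. **Q.E.D.**

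## IV. Lower Bounds

We now show that the iterated logarithm, its coefficient $2$ and the exponent $2/3$ are all best possible.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds for all $\lambda>0$, $k\ge1$, $N\ge Ck$ and $2\le n\le N$.*

*(a) There are data for which $\Sigma$ has exactly $k$ change points and*
$$\sum_{t=1}^N|S_t-\Sigma_t|\ge2k\lambda\Big[\ln\ln\frac Nk-C\Big].$$

*(b) For each integer $d$ with $C\le d\le N/(6k)$, there are data for which $\Sigma$ has exactly $k$ change points and $|S_t-\Sigma_t|\ge c\lambda d^{-2/3}$ at a sample with $d_t=d$.*

The plan is to prescribe $\Sigma$ and $w$, and then find data that satisfy (3) and (4). We begin with $n=2$, and identify the diagonal matrices with $\mathbb R^2=\mathbb C$.

### A. Data for a Prescribed Polygon

A diagonal matrix is an outer product exactly when it lies on one of the two nonnegative half-axes. Such data are enough to steer the residual sums. Fix $\beta=1/200$, $\rho=1/3200$ and $L=2800$.

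**Lemma 3.** *Let $A\in[\beta,2\beta]^2$, $|z|,|z'|\le1$ and $m\ge L$. There are diagonal outer products $X_1,\dots,X_m$ such that $z_j=z+\sum_{i\le j}(A-X_i)$ satisfies $z_m=z'$, and $|z_j|\le1-\rho$ for $0<j<m$.*

**Proof:** Write $A=(a,b)$. The increments $(a,b)$, $(-2a,b)$ and $(a,-2b)$ are available. Their squared norms are at most $20\beta^2$, and their convex hull contains the disc of radius $\beta/2$ about $0$. One of them, $h$, therefore satisfies

$$
|z+h|^2\le|z|^2-\beta|z|+20\beta^2\le\max\big(\tfrac14,\,|z|^2-2\rho\big).
$$

The last inequality follows by treating $|z|<1/4$ and $|z|\ge1/4$ separately. After $1200$ such steps we are in the disc of radius $1/2$, and every new point has norm at most $1-\rho$. Construct the last $1200$ steps in the same way, backwards from $z'$.

Divide the remaining steps into at least $200$ blocks of lengths $\ell\in\{2,3\}$. Let each block advance by the same vector $\delta$ along the line joining the two points reached, so that $|\delta|\le\beta$. This is achieved by the data $(\ell a-\delta_1,0)$ and $(0,\ell b-\delta_2)$, followed by $0$ if $\ell=3$. The path stays within $10\beta$ of the disc of radius $1/2$. **Q.E.D.**

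The likelihood filter will alternate between $\Sigma^-=\beta(1,1)$ and $\Sigma^+=\beta(2,2-\eta)$, where $0<\eta<1$. The jump in $\Sigma$ and the direction of the corresponding jump in $H$ are

$$
\Delta=\beta(1,1-\eta),\qquad g=\operatorname{sgn}\Big(\frac12,\frac{1-\eta}{2-\eta}\Big).
$$

These vectors are not parallel, but their directions have the same limit as $\eta\to0$. Fix $\eta$ so that $R:=|\operatorname{sgn}\Delta-g|$ lies in $(0,\rho)$.

For $\varepsilon\ge0$, put $p(\varepsilon)=\operatorname{sgn}(\Delta+\varepsilon g)-g$. Adding $\varepsilon g$ turns $\Delta$ towards $g$, so $0<|p(\varepsilon)|\le R$ and $|p(\varepsilon)|=R-O(\varepsilon)$. Also $\langle\Delta,g\rangle>0$, so $|\Delta+\varepsilon g|>\varepsilon$. Hence $\Delta-\varepsilon p(\varepsilon)$ is a positive multiple of $\Delta+\varepsilon g$, and

$$
\operatorname{sgn}\big(\Delta-\varepsilon p(\varepsilon)\big)=g+p(\varepsilon).\tag{12}
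$$

An *arm* consists of points $q_0,\dots,q_J\in\mathbb C$, with $|q_0|\ge R$ and $|q_j|\le|q_0|$, and integers $m_1,\dots,m_J,M\ge L$. Its velocities $u_j=(q_j-q_{j-1})/m_j$ are required to satisfy

$$
\langle u_{j+1}-u_j,q_j\rangle>\tfrac12|u_{j+1}-u_j|\,|q_j|^2,\qquad1\le j\le J,\tag{13}
$$

for every choice of $u_{J+1}$ with $|u_{J+1}|\le2|q_J|/M$. Given an arm, define

$$
T=M+\sum_jm_j,\qquad\varepsilon=-2\operatorname{Re}\frac{u_1}{q_0}\ge0,\qquad\theta=\frac{|p(\varepsilon)|}{|q_0|}\le1 .
$$

**Lemma 4.** *Given an arm and $N\ge2kT$, there are data in $\mathbb R^2$ for which the change points of $\Sigma$ are $\tau_i=(2i-1)T$, $1\le i\le k$, and $|Z_t|<1$ at all other times. Moving away from any $\tau_i$ in either direction, $|S_t-\Sigma_t|$ equals $\theta|u_1|$ for $m_1$ samples, then $\theta|u_2|$ for $m_2$ samples, and so on up to $j=J$.*

**Proof:** Let $\Sigma_t$ start at $\Sigma^-$ and switch level at each $\tau_i$. Let $a(s)$, $0\le s\le T-M$, run linearly through the points $q_j/q_0$, spending time $m_j$ on edge $j$. With $\sigma_i=(-1)^{i-1}$ and $p=p(\varepsilon)$, put

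$$
w_{\tau_i+s}=\sigma_i\,p\,a(s),\qquad w_{\tau_i-s}=\sigma_i\,p\,\overline{a(s)},\qquad w_0=w_N=0 .
$$

Interpolate linearly over the gaps. Each gap lasts at least $M$ steps and has displacement at most $2\theta|q_J|$. Notice that $|w_t|\le R<\rho$. Define $S_t=\Sigma_t+w_t-w_{t-1}$.

Call $0$, $N$ and the times of the vertices *nodes*. They are at least $L$ apart, and $S$ and $\Sigma$ are constant between them. Set $Z_0=Z_N=0$, and set $Z_t=\operatorname{sgn}(S_{t+1}-S_t)-w_t$ at the other nodes.

At $\tau_i$ the second difference of $w$ is $-\sigma_i\varepsilon p$. By (12), $Z_{\tau_i}=\sigma_ig$, as (3) requires. At the remaining interior nodes, (6) holds strictly, because (13) is preserved by rotation, reflection and scaling by $\theta\le1$. So $S$ does jump at these nodes, and $|Z_t|<1$.

Use Lemma 3 to choose the data between consecutive nodes. There $|Z_t|\le1-\rho$ and $|Z_t+w_t|<1$. Hence $Z$ satisfies (3) and $\tilde Z=Z+w$ satisfies (4). Finally, $\sum_tX_t=\sum_t\Sigma_t\succ0$. **Q.E.D.**

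### B. Two Extremal Arms

**Proof of Theorem 2(a) for $n=2$:** Put $\gamma=2/\sqrt{\ln(N/2k)}$, which is as small as needed when $C$ is large. Define a spiral by

$$
z_0=\gamma,\qquad z_{l+1}=z_l(1+\gamma b_l),\qquad r_l=|z_l|,
$$

where $b_l$ is the unit complex number in the upper half-plane with real part $r_l/2+7\gamma$. Stop at the first $J$ with $r_J\ge R$. This is a perturbed discrete form of a classical curve, the tractrix of the unit circle with a leash of length one. We have

$$
r_{l+1}^2=r_l^2\,(1+\gamma r_l+15\gamma^2).\tag{14}
$$

It follows that $1+\gamma r_l/3\le r_{l+1}/r_l\le1+\gamma$. Thus $1/r_l-1/r_{l+1}\ge\gamma/4$, and $J\le4/\gamma^2$. Taking logarithms in (14) bounds the length of the spiral:

$$
\sum_{l<J}\gamma r_l\ge\ln\frac{r_J^2}{r_0^2}-15\gamma^2J\ge\ln\frac{R^2}{\gamma^2}-60.\tag{15}
$$

Traverse the spiral inwards, with

$$
q_j=z_{J-j},\qquad m_j=2^jL,\qquad M=\lceil2^{J+1}L/\gamma^2\rceil .
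$$

To verify (13), we use that $|\operatorname{sgn}(f+h)-f|\le2|h|$ for unit vectors $f$. The edge directions $f_l=b_lz_l/r_l$ satisfy

$$
\langle f_l,z_l\rangle=\tfrac12r_l^2+7\gamma r_l,\qquad|f_l-f_{l-1}|\le|b_l-b_{l-1}|+2\gamma\le3\gamma .
$$

At $q_j=z_l$ the incoming velocity is $u_j=-sf_l$, where $s=\gamma r_l/m_j$. If $j<J$, the outgoing velocity is $-s'f_{l-1}$ with $s'\le s/2$, and

$$
u_{j+1}-u_j=(s-s')\Big[f_l+\frac{s'}{s-s'}(f_l-f_{l-1})\Big].
$$

If $j=J$, then $|u_{J+1}|\le2\gamma/M\le\gamma s$. In both cases $\operatorname{sgn}(u_{j+1}-u_j)$ is within $6\gamma$ of $f_l$. Its inner product with $z_l$ therefore exceeds $r_l^2/2$, which is (13).

For small $\gamma$ we have $T=O(2^{4/\gamma^2}/\gamma^2)\le e^{4/\gamma^2}=N/2k$, so Lemma 4 applies. Moreover, $\varepsilon\le2\gamma$ and $|q_0|\le(1+\gamma)R$, so $\theta=1-O(\gamma)$. By (15), each of the $2k$ copies of the arm contributes at least

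$$
(1-O(\gamma))\big[\ln(R^2/\gamma^2)-60\big]=\ln\ln(N/k)-O(1).
$$

**Q.E.D.**

**Proof of Theorem 2(b) for $n=2$:** This arm moves radially inwards and then makes a short, fast move sideways. Put $r=d^{-1/3}$ and $a=(R-r)/(d-1)$, so that $a=(R+o(1))r^3$ as $d\to\infty$. Take $J=2$, $M=d$ and

$$
q_0=R,\quad q_1=r,\quad m_1=d-1,\qquad u_2=\tfrac12(-a+\mathrm iRr^2),\quad m_2=L,\quad q_2=r+Lu_2 .
$$

Then $u_1=-a$, $|q_2|=(1+o(1))r$, and every allowed $u_3$ is $O(r^4)$. For both $j=1$ and $j=2$, the right-hand side of (13) is $(R/4+o(1))r^4$. The left-hand sides are, respectively,

$$
\frac{ar}2=\Big(\frac R2+o(1)\Big)r^4,\qquad\frac{ar}2-L|u_2|^2+O(r^5)=\Big(\frac R2-\frac{LR^2}4+o(1)\Big)r^4 .
$$

Since $LR<1$, this is an arm for all large $d$. Also $T\le3d$ and $\theta\to1$. At $t=\tau_1+d$ we have $d_t=d$, and Lemma 4 gives $|S_t-\Sigma_t|=\theta|u_2|\ge Rd^{-2/3}/4$. **Q.E.D.**

### C. Higher Dimensions

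**Lemma 5.** *Let data in $\mathbb R^2$ have outputs $\Sigma$ and $S$, and let $2<n\le N$. There are data in $\mathbb R^n$ whose outer products and outputs are arbitrarily close to $X_t\oplus0$, $\Sigma_t\oplus0$ and $S_t\oplus0$.*

**Proof:** Since $n\le N$, there are $\xi_t\in\mathbb R^{n-2}$ with $\sum_ty_t\xi_t^T=0$ and $\sum_t\xi_t\xi_t^T=NI$. Use the data $(y_t,\delta\xi_t)$ and let $\delta\to0$. The mean filter is a proximal map, so it is continuous and its output converges as claimed.

Let $A_t$ and $B_t$ be the diagonal blocks of the new likelihood output $\Sigma^\delta_t$. Then $A$ lies in the original tube and $\sum_tB_t=N\delta^2I$. By positive definiteness, $B_t$ and the off-diagonal blocks tend to zero. Fischer's determinant inequality and concavity give

$$
\sum_t\ln\det\Sigma_t^\delta\le\sum_t\ln\det A_t+N\ln\det(\delta^2I).
$$

For fixed $\alpha\in(0,1)$ and small $\delta$, the sequence $[(1-\alpha)\Sigma_t+\alpha X_t]\oplus\delta^2I$ lies in the new tube. Compare it with $\Sigma^\delta$ using (5), and let first $\delta\to0$ and then $\alpha\to0$. This gives $\liminf\sum_t\ln\det A_t\ge\sum_t\ln\det\Sigma_t$. The original tube is compact, so (5) implies $A\to\Sigma$. **Q.E.D.**

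Under this approximation, nonzero jumps persist. So do the strict inequalities $|Z_t|<1$, which exclude new change points. This completes the proof of Theorem 2 for all $n$.

## V. Example

Theorem 1 counts the change points of the likelihood filter. A user who runs only the mean filter would prefer a bound in terms of the change points of $S$. The next example shows that such a bound can improve on the trivial $4\lambda N$ by at most a constant factor.

**Theorem 3.** *For every $\lambda>0$, every even $N\ge200$ and $2\le n\le N$, there are data for which $S$ has one change point, $\Sigma$ has $N-1$ change points, and $\sum_t|S_t-\Sigma_t|>\lambda N/10$.*

**Proof:** Let $n=2$ first, and use the orthonormal coordinates $(A_{11},\sqrt2A_{12},A_{22})$. Put

$$
\tau=\frac N2,\qquad\nu=\Big(\frac45,\frac35,0\Big),\qquad\phi_t=\frac{\min(t,N-t)}\tau,\qquad\psi_t=\frac{(-1)^t}3\phi_t(1-\phi_t).
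$$

Let $S^\circ_t=-2\nu/(3\tau)$ for $t\le\tau$, and $S^\circ_t=2\nu/(3\tau)$ for $t>\tau$. Let $P_0=P_N=0$ and

$$
P_t=\phi_t\nu+(\psi_t,\,1-\phi_t,\,0),\qquad0<t<N.
$$

Without the term $\psi_t$, this vector has squared norm $1-\frac45\phi_t(1-\phi_t)$. Hence $|P_t|\le1-(\frac25-\frac13)\phi_t(1-\phi_t)<1$ for $t\ne\tau$, while $P_\tau=\nu$. By (4), $S^\circ$ is the mean filter output for the input

$$
S_t^\circ-P_t+P_{t-1}=:(a_t,z_t,0).
$$

Substitution gives $z_1=-1$, $z_N=1$ and $z_t=0$ otherwise. For large $K$, take the data

$$
y_t=\Big(\sqrt{K+a_t},\ \frac{z_t}{\sqrt{2(K+a_t)}}\Big)^T,\qquad X_t=\Big(K+a_t,\ z_t,\ \frac{z_t^2}{2(K+a_t)}\Big).
$$

Let $K\to\infty$ with $N$ fixed. The mean filter is continuous and commutes with adding a constant. Therefore $S_t-(K,0,0)\to S_t^\circ$ and $\tilde Z_t\to P_t$. For large $K$, the only change point of $S$ is $\tau$.

Next consider any positive definite sequence $A_t=(K+\alpha_t,\zeta_t,b_t)$ in the tube. The numbers $\alpha_t$ and $\zeta_t$ are bounded uniformly in $K$, and $\sum_tb_t=1/K+O(K^{-2})$. Write $\det A_t=(K+\alpha_t)c_t$, where $c_t=b_t-\zeta_t^2/(2(K+\alpha_t))$. The inequality between the arithmetic and geometric means of the $c_t$ gives

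$$
\Big(\prod_t\det A_t\Big)^{1/N}\le\frac1N\Big(1-\frac12\sum_t\zeta_t^2\Big)+O(1/K),\tag{16}
$$

with equality if the $c_t$ are equal.

Fix $\kappa\in(0,1)$. Choose $\alpha_t=a_t$, $\zeta_t=\kappa z_t$, and equal $c_t$ such that the last residual sum vanishes. These $c_t$ are positive, and the other residual sums are $(0,1-\kappa,O(1/K))$. The sequence is thus in the tube for large $K$, and the left-hand side of (16) tends to $(1-\kappa^2)/N$.

Since $\kappa$ is arbitrary, (5) and (16) force $\zeta_t\to0$ for $A=\Sigma$. The second coordinate of $Z_t$ then tends to $1$ for $0<t<N$. As $|Z_t|\le1$, the first coordinate tends to $0$, and so $\alpha_t\to a_t$. In the limit, the likelihood filter leaves the first channel unfiltered.

For $t\ne\tau$, we have $a_{t+1}-a_t=2\psi_t-\psi_{t+1}-\psi_{t-1}\ne0$, because the signs of $\psi$ alternate. Also $a_{\tau+1}-a_\tau\ge8/(3\tau)-2/(3\tau)>0$. Hence $\Sigma$ has $N-1$ change points for large $K$.

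The first coordinate of $S_t-\Sigma_t$ tends to $\frac45(\phi_t-\phi_{t-1})+\psi_t-\psi_{t-1}$. The absolute values of these limits sum to at least

$$
2\sum_t|\psi_t|-\frac85=\frac N9-\frac2{9\tau}-\frac85>\frac N{10}.
$$

All the inequalities needed are strict, so Lemma 5 extends the example to $n>2$. **Q.E.D.**

The covariance matrices in this example are badly conditioned. By contrast, in the two-dimensional examples of Section IV, a small $\eta$ brings the condition numbers of $\Sigma_t$ as close to one as desired, at the cost of worse constants $C$ and $c$.

## VI. Two Extensions

### A. Unknown Mean and Covariance

The joint filter of [1] penalizes the jumps of $\mu_t=\Sigma_t^{-1}m_t$ and of $H_t$, with weights $\lambda_1$ and $\lambda_2$. Here $m_t$ is the mean, and the likelihood couples the two parameters. The gradient of the negative log-likelihood is $(m_t-y_t,\ \Sigma_t+m_tm_t^T-X_t)$. At a minimizer, $m_t$ therefore lies in the tube of radius $\lambda_1$ for the input $y_t$. Likewise, $\Sigma_t+m_tm_t^T$ lies in the tube of radius $\lambda_2$ for the input $X_t$.

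Section III used only that $\Sigma$ is a piecewise constant sequence in the tube. Suppose that the joint solution has $k$ change points. Then two *uncoupled* mean filters, applied to $y_t$ and to $X_t$, reproduce its first and second moments within (10) and (11), with $\lambda=\lambda_1$ and $\lambda=\lambda_2$ respectively.

For $n=1$, (6) makes the positive and negative parts of $w_t$ convex on each segment. The length of $w$ on a segment is then at most $|w_0|+|w_m|$, and the two $l_1$ bounds improve to $4k\lambda_1$ and $4k\lambda_2$.

### B. Unequal Penalties

Suppose that (2) is solved with a penalty $\lambda'>\lambda$, and put $\omega=1-(\lambda/\lambda')^2$. Scale so that $\lambda'=1$. Now $|Z_t|^2\le1-\omega$, so (6)–(8) hold with $x_t=(|w_t|^2+\omega)/2\in[\omega/2,2]$.

The treatment of flat and steep steps in Lemma 1 is unchanged. By (9), each run has length at most $3+\Phi(2)-\Phi(\omega/2)\le\ln(1/\omega)+7$. The proof of Theorem 1 then gives, for $k\geq1$,

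$$
\sum_{t=1}^N|S_t-\Sigma_t|\le2k\lambda'\big[\ln(1/\omega)+15\big].
$$

Increasing the penalty of the mean filter by any fixed factor thus removes the dependence on $N$.

## VII. Conclusions

We have determined how far the equivalence of $l_1$ variance and mean filtering extends to covariance matrices. If the likelihood filter has $k$ change points, the worst-case $l_1$ distance to the mean filter is zero for $n=1$ and $2k\lambda[\ln\ln(N/k)+O(1)]$ for every $n\ge2$. The worst-case pointwise difference decays with the power $2/3$ of the distance to a change point. A mean filter output with few change points gives no such guarantee.

These are worst-case results, and the constants in the lower bounds have not been optimized. The typical distance between the filters for Gaussian data remains to be found.
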